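# Deciding When Lists Can Be Removed from One-Pass Horn Clauses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constrained Horn clauses (CHCs) on lists can often be solved by transforming them into clauses without lists. We determine exactly which arrangements of list arguments allow this, for the class of *one-pass* clauses. In this class list elements are basic values, recursion is direct and linear, and a recursive call pops or pushes at most one cell per argument, in a direction fixed for that argument. The class contains append, reverse with an accumulator, zip, filter, partition and merge. Goals are arbitrary and may have sharing cycles. We give an algorithm that always terminates, and that either returns equisatisfiable list-free clauses over the same constraint theory or fails. When it fails, satisfiability is undecidable among the clause sets obtained from the input by substituting Boolean data and constraints and adding folds over single lists.

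**Keywords:** program verification, constrained Horn clauses, lists, program transformation, decidability.

## 1 Introduction

Many verification problems reduce to the satisfiability of constrained Horn clauses (CHCs). Solvers handle integer and Boolean constraints much better than they handle lists and trees. De Angelis, Fioravanti, Pettorossi and Proietti (2018) therefore proposed to remove the data structures first, by a fold/unfold transformation called Algorithm $\mathcal E$.

Their termination theorem requires, among other things, that arguments do not grow in recursive calls. It also requires that the goal has no *sharing cycle*, that is, no cycle of atoms linked by distinct list or tree variables. The first condition excludes accumulators. The second excludes the direct comparison of two lists computed from the same input.

Later work extended the method without locating its limit. Difference predicates handle more examples, but the resulting algorithm may diverge (De Angelis et al. 2022). Abstractions by catamorphisms may turn satisfiable clauses into unsatisfiable ones (Katsura et al. 2025).

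In this paper we locate the limit for *one-pass* clauses, whose recursive predicates traverse flat lists one cell at a time. Like the termination theorem for $\mathcal E$, our criterion looks at the list arguments and ignores the constraints. Our results for this class are as follows.

1. We associate with the clauses finitely many *shapes*, which describe how list positions can be aligned. If all shapes are *bounded*, we remove the lists, without lemmas and without introducing arithmetic (Section 4).
2. We prove that boundedness is decidable, so that the transformation always terminates (Section 5).
3. If some shape is unbounded, we prove that satisfiability is undecidable for clauses with the same list arguments, Boolean data, and additional folds. Hence no sound automatic method, with or without induction, proves all the satisfiable ones (Section 6).

The main difficulty comes from predicates such as filter and merge, which align their lists in ways that depend on the data. We show that if such a shape is bounded, then so is the shape in which every predicate advances all its lists together. This holds even when no actual run behaves in that way, and it allows us to apply techniques for word equations.

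## 2 A List Processing Example

The following clauses state that a palindrome of even length has an even number of positive elements.

```
 1. rev([],Ys,Ys)      ←
 2. rev([A|Xs],Ys,Zs)  ← A=B, rev(Xs,[B|Ys],Zs)
 3. eq([],[])          ←
 4. eq([A|Xs],[B|Ys])  ← A=B, eq(Xs,Ys)
 5. pos([],[])         ←
 6. pos([A|Xs],[B|Ys]) ← A>0, A=B, pos(Xs,Ys)
 7. pos([A|Xs],Ys)     ← A≤0, pos(Xs,Ys)
 8. len([],N)          ← N=0
 9. len([A|Xs],N)      ← N=M+1, len(Xs,M)
10. false ← N=2I, K=2J+1, rev(Xs,[],Rs), eq(Xs,Rs),
            len(Xs,N), pos(Xs,Ps), len(Ps,K)
```

Clause 2 has an accumulator, and the atoms `rev` and `eq` form a sharing cycle. Cut `Xs` in the middle, and cut every traversal at the corresponding place. The first halves of the traversals can now be run forwards, and the second halves backwards, in a single loop that stores no list. After simplification we get:

```
11. new(K) ← K=0
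12. new(K) ← A>0, K=M+2, new(M)
13. new(K) ← A≤0, new(K)
14. false  ← K=2J+1, new(K)
```

These clauses have the model "`K` is even".

The graph of shared variables does not tell us whether suitable cuts exist. The bodies

```
append(Xs,Ys,Us), append(Xs,Ys,Vs), eq(Us,Vs)
append(Xs,Ys,Us), append(Ys,Xs,Vs), eq(Us,Vs)
```

have the same graph. For the first, one cut suffices. In the second, a cut forces further cuts along a rotation of `Us`, and their number is unbounded.

## 3 Preliminaries

Fix a constraint theory on *basic* sorts that includes equality and Booleans, such as $\mathit{LIA}\cup\mathit{Bool}$. List elements are tuples of basic values. Without loss of generality, the basic arguments and list cells in the atoms of a clause are distinct variables. Atoms whose predicates are defined entirely by list-free clauses count as constraints, and their clauses are copied to the output.

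**Definition 1 (One-Pass Clauses).** A finite set of CHCs is *one-pass* if its remaining predicates can be ordered so that every clause for a predicate $p$ is of one of two kinds.

* An *exit clause* has in its body only predicates below $p$.
* A *step clause* has the form $p(U,s_1,\dots,s_k)\leftarrow c,\ p(V,t_1,\dots,t_k)$, where $U,V$ are basic tuples. For distinct list variables $X_1,\dots,X_k$, each pair $(s_i,t_i)$ is $(X_i,X_i)$, or a *pop* $([A_i|X_i],X_i)$, or a *push* $(X_i,[A_i|X_i])$.

No argument of $p$ may be popped by one step clause and pushed by another. Goals are unrestricted.

Clauses 1–10 are one-pass. Merge takes this form when the two current heads are passed as basic arguments.

**Definition 2 (Decorations).** The *skeleton* of a clause set $P$ is obtained by erasing its constraints, its basic arguments and the contents of its list cells. A *fold* is a new predicate defined by two clauses $f([\,],U)\leftarrow c$ and $f([A|X],U)\leftarrow c',f(X,V)$. A *decoration* of $P$ is obtained from a set with the same skeleton by adding folds, and atoms calling them in its goals and exit clauses. It is *Boolean* if all its basic values are Booleans.

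**Flat goals.** A derivation of an atom applies some step clauses and then an exit clause. Starting from a goal, choose an exit clause for each body atom, and continue with the bodies of the chosen clauses. There are finitely many such trees of choices, and each gives a *flat goal*.

A flat goal has a *word* variable for each list variable and each occurrence of $[\,]$ or $[A|t]$ in the renamed clauses of its tree. It consists of the constraints of those clauses and of the following conditions.

* The occurrences of $[\,]$ and $[A|t]$ give equations $X=\varepsilon$ and $X=A\,Y$.
* Each atom gives a *loop*, which requires a run of step clauses from the basic arguments of the atom to those of the chosen head. Each popped or pushed argument has a *track*: a new word $W$ listing, in order, the cells popped or pushed.
* Let $X$ be a list argument of the atom and $Y$ the corresponding argument of the head. We add $X=WY$ if the argument is popped, $Y=\overline WX$ if it is pushed, and $X=Y$ otherwise. The bar denotes reversal.

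The clause set is satisfiable iff no flat goal has a solution.

The *direction* of a step clause is the 0/1 vector indicating the tracks it moves. The *length equations* of a flat goal have unknowns in $\mathbb N$: the lengths of the words, and the number $n_{L,d}$ of steps of each nonzero direction $d$ in each loop $L$. They state that the two sides of each equation are equally long, and that the vector of track lengths of $L$ is $\sum_d n_{L,d}\,d$.

These equations have a finite, computable set of minimal solutions. Every solution is a minimal one plus a *homogeneous* one, in which the cells $A$ count as empty. A word or direction is *essential* if its unknown is positive in some homogeneous solution. We discard flat goals whose length equations have no solution.

**Definition 3 (Shape).** The *shape* of a flat goal consists of its essential words, its equations with cells and inessential words erased, and its loops restricted to essential tracks and directions. Loops without tracks are dropped. If several tracks of a loop move together in all its essential directions, the loop keeps one of them, $w$, and each other one, $w'$, is tied to it by a new equation $w'=w$.

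The equations of a shape express alignment only, not equality of contents. Let $D_L$ be the set of directions of a loop $L$ of the shape. Its coordinates are distinct, nonzero 0/1 functions on $D_L$, so *no two coordinates are proportional*. Put
$$D_L^\circ=\Big\{\sum_{d\in D_L}c_d\,d\ :\ \text{all }c_d>0\Big\}.$$
This set is open in the linear span of $D_L$, and its vectors are strictly positive.

**Definition 4 (Layouts and Orbits).** A *layout* gives each word a real length $\ell(x)\ge0$, so that the two sides of each equation are equally long. It also gives each loop a *course*: a polygonal path from $0$ to the vector $\ell_L$ of its track lengths, which is either a single point or strictly increasing in every coordinate. The layout is *admissible* if every edge of each course has its direction in $D_L^\circ$.

View the words as disjoint open intervals $(0,\ell(x))$. The following maps are the *bands*:

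* for each word $v$ on the right of an equation for $x$, the isometry from $v$ onto its place in $x$, which is decreasing if $v$ occurs reversed;
* for any two tracks of a loop, the increasing homeomorphism between them given by the course.

An *orbit* is a maximal set of points connected by bands and their inverses. The shape is *bounded* if some number $K$ bounds the size of all orbits in all admissible layouts.

By summing homogeneous solutions we obtain an admissible layout in which every length is positive.

**Example 1.** For goal 10, the bands of `rev` and `eq` reflect `Xs` onto itself. An orbit has at most two points in each word, so the shape is bounded. Suppose that we also require `Ps` to be a palindrome. Let $\rho,\rho'$ be the two reflections and $f$ the band of `pos`. For an asymmetric course, $f^{-1}\rho'f\rho$ is increasing and is not the identity, so it has an infinite orbit.

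**Example 2.** De Angelis et al. (2018, Section 6) report that $\mathcal E$ diverges on the goal expressing $\mathit{append}(\mathit{take}(n,xs),\mathit{drop}(n,xs))=xs$. Write the natural number $n$ as a list. Then `take` and `drop` make equally many steps, and all words can be placed on one line so that every band preserves the coordinate. Hence the shapes are bounded.

## 4 Eliminating Lists

---

**The Cutting Algorithm $\mathcal C$.**

*Input:* a one-pass set $P$.

*Output:* an equisatisfiable list-free set, or *fail*.

```
for each flat goal F of P do
    if the shape of F is unbounded then return fail;
    let K bound the orbits of that shape;
    for each minimal solution β of the length equations of F do
        G := Buffer(F, β);
        for each pattern Π in Cut(G, K) do
            add Fuse(G, Π) to the output
```

---

The boundedness test, which also supplies $K$, is given in Section 5.

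**Procedure *Buffer*$(F,\beta)$.** Keep the first $\beta(X)$ cells of each list $X$ in basic variables, called its *buffer*, and let the word $X$ denote the rest. An equation $X=AY$ becomes a constraint on buffers together with $X=Y$. An equation $X=Y$ also equates the two buffers.

Each loop keeps the buffers of its current arguments in its state. Using Booleans, it also counts the first $\beta(n_{L,d})$ steps of each direction $d$, and it requires all of them to occur. These steps pop from and push onto the buffers only. Any other step preserves the lengths of the buffers:

* a pop first moves one cell from the rest of the list to the end of the buffer;
* a push afterwards moves the last cell of the buffer to the rest of the list.

Since $\beta$ solves the length equations, the buffers never underflow and they end with the required lengths. Steps that now move no track are absorbed into the constraints, through a list-free predicate for their reflexive transitive closure.

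The solutions of the resulting goal $G$ correspond to those solutions of $F$ whose lengths and step counts are at least $\beta$. Their lengths are homogeneous, so we may delete the inessential words and directions from $G$. Its shape is that of $F$.

**Procedure *Cut*$(G,K)$.** A *pattern* divides each word into a sequence of *blocks*, each declared to be a single cell or an oriented *piece*. It also divides the run of each loop into blocks, each declared to be a single step of a given direction or a *segment* moving a given set of tracks. We require that:

1. the two sides of each equation of the shape have the same sequence of blocks, where reversal inverts the order and the orientations;
2. the blocks of a track correspond, in order, to the blocks of its loop that move it, cells to steps and pieces to segments;
3. the pieces of one segment have the same orientation.

A *class* is a maximal set of pieces connected by the matchings in (1). The *piece graph* has the classes and the segments as nodes. Each piece of a segment gives an edge from that segment to the class of the piece. Parallel edges count as a cycle.

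Let the shape have $e$ equations and $v$ words, and put $B=2(eK+v)$. The procedure returns all patterns that have at most $2B$ blocks per word and per loop and whose piece graph is acyclic.

A solution of $G$ *follows* a pattern if its words and runs can be divided accordingly, with matched blocks equally long and each block of a run reading exactly its own blocks of the tracks.

**Procedure *Fuse*$(G,\Pi)$.** Introduce basic variables for the single cells and for the loop states between blocks. Single steps and equations between cells become constraints.

Regard the pieces of a class, read in their orientations, as one *stream* of tuples. The remaining conditions are *threads*: transition systems with given start and end states, whose steps read the next elements of some streams, and which must read these streams to the end. An equation of $G$ between two pieces is a thread on one stream. A segment is a thread on the streams of its pieces. If these are oriented backwards, exchange its start and end states and transpose its steps.

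The incidence graph of threads and streams is a forest. So two threads that share a stream share no other. Replace them by their product, in which steps reading the shared stream are taken jointly and all other steps are interleaved. This preserves the solutions, and the graph remains a forest.

When no stream has two readers, treat the elements read by a step as local variables. For each thread introduce a predicate with the clauses
$$\mathit{new}(S,S)\leftarrow\qquad\qquad \mathit{new}(S,S'')\leftarrow c(S,S',A),\ \mathit{new}(S',S'')$$
where $c$ ranges over its step constraints. Return these clauses and a goal made of all the remaining constraints and one atom per thread. This set is unsatisfiable iff $G$ has a solution that follows $\Pi$.

## 5 Correctness and Termination of the Transformation

A *junction* of a layout is a point of a word $x$ at which the two words on the right of an equation for $x$ meet. A *cutting* is a finite union of finite orbits that contains all junctions. It divides the words into pieces and the courses into segments, and bands map pieces onto pieces. Classes and the piece graph are defined as for patterns. A *tower* is a connected component of the piece graph.

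**Lemma 1.** Consider a cutting of an admissible layout of a bounded shape.

(a) The maps of a piece onto itself that are composed of bands are the identity and at most one decreasing map.

(b) The piece graph is acyclic.

*Proof.* An increasing homeomorphism of an interval, other than the identity, has an infinite orbit. Since the maps in (a) form a group, (a) follows.

For (b), take a simple cycle, passing through a segment from track $i$ to track $j$. Composing bands around it gives a map $r$ of the piece on track $i$ onto itself. Choose a short interval $I$ in this piece over which the course is straight. If $r$ is decreasing, choose $I$ disjoint from $r(I)$.

Coordinates $i$ and $j$ are not proportional on the span of $D_L$. We can therefore bend the course over $I$, keeping it admissible, so that the band from $i$ to $j$ changes. The rest of the cycle is unaffected. Thus $r$ becomes $rb$, where $b\ne\mathrm{id}$ is increasing and is the identity outside $I$. If $r$ is the identity, then $rb=b$. Otherwise $(rb)^2=b$ on $I$. In both cases there is an infinite orbit, a contradiction. ∎

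**Theorem 1 (Correctness).** If all shapes of a one-pass set $P$ are bounded, then the output of Algorithm $\mathcal C$ is list-free, and it is satisfiable iff $P$ is.

*Proof.* By Section 4, it suffices to show that every solution of $G$ follows a pattern in $\mathit{Cut}(G,K)$. A solution gives integer lengths $\ell$ and, for each loop, a lattice path with steps in $D_L$. Parametrize a path of $N$ steps by the time interval $[0,N]$.

Let $\ell^*$ be the lengths of an admissible layout with all lengths positive. For $\epsilon>0$, take the lengths $\ell+\epsilon\ell^*$ and add $(\epsilon/N)\ell^*_L$ to each step of each path. If $N=0$, use the straight course. This layout is admissible.

Its least cutting has at most $eK$ points. Add the fixed points of the decreasing maps of Lemma 1(a), which form a union of orbits. We get a cutting with at most $B$ pieces in which no piece is mapped decreasingly onto itself. So its pieces can be oriented compatibly with all bands. Its piece graph is acyclic by Lemma 1(b).

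Let $\epsilon\to0$ along a sequence on which the numbers of pieces and their orientations are constant, and on which the cut points and cut times converge. Call a cell or a step *special* if its unit interval has a limit cut in its interior.

In the limit, the bands of equations map cells onto cells. Each step is mapped isometrically onto the cell it reads on each track that it moves. Hence special cells are matched with special cells, and they are exactly the track cells read by special steps. Every other cell lies in a unique limit piece. Every other step lies in a unique limit segment and reads cells of the pieces of that segment.

Make each special cell or step a block, group the others by piece or segment, and delete the empty groups. The piece graph only loses nodes. So we have a pattern in $\mathit{Cut}(G,K)$, and the solution follows it. ∎

We turn to the test. A shape without loops is *rigid*. The *rigid version* $\Sigma^1$ of a shape $\Sigma$ replaces each loop by equations between its tracks. The following result is proved in the Appendix.

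**Proposition 1.** From a rigid shape one can compute a number $K$ such that, if the shape is bounded, all its orbits have at most $K$ points.

**Proposition 2 (Change of Speeds).** If $\Sigma$ is bounded, then so is $\Sigma^1$.

*Proof.* Let $\chi$ assign a strictly positive vector $\chi_L$ to each loop. Let $V$ be the space of real length vectors, of any sign, that satisfy the equations of $\Sigma$. Put
$$V_\chi=\{\ell\in V:\ \ell_L\in\mathbb R\chi_L\text{ for all }L\},\qquad C_\chi=\{\ell\in V_\chi:\ \ell\ge0\}.$$
Each $\ell\in C_\chi$ gives a layout with straight courses. Fix $\alpha$ with $\alpha_L\in D_L^\circ$ for all $L$, so that the layouts of $C_\alpha$ are admissible. The layouts of $C_{\mathbf 1}$, where all speeds are 1, are those of $\Sigma^1$.

The *type* of a layout that has a cutting records the number of pieces of each word in its least cutting. The type determines how pieces and cut points are matched. The set $\Delta$ of types occurring in $C_\alpha$ is finite, and their piece graphs are acyclic by Lemma 1. We show that every layout in $C_{\mathbf 1}$ has a type in $\Delta$. This suffices, because an orbit of isometries meets a piece at most twice.

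*Step 1: the cone of a type.* Fix an acyclic type $\kappa$. Let $Z$ be the space of assignments of a real size to each class, and let $\pi:Z\to V$ sum the sizes along each word. Each segment has a vector of sizes, one per track. Let $Z_\chi$ be the subspace on which all these vectors lie in $\mathbb R\chi_L$. By acyclicity, $Z_\chi$ has one generator per tower, which is positive on that tower and zero elsewhere.

A positive combination of the generators gives a layout of type $\kappa$, and every layout of type $\kappa$ in $C_\chi$ arises in this way. A layout determines its least cutting, so $\pi$ is injective on $Z_\chi$. These layouts therefore form a relatively open simplicial cone $\langle\kappa\rangle_\chi$, whose dimension is the number of towers.

On a face of this cone some towers have size zero. The surviving cut points still form the least cutting. Indeed, a chain of bands that led from such a point to a junction can still be followed until it first meets a junction. So the type on the face is obtained by deleting those towers, independently of $\chi$.

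Thus, for every $\chi$, the cones $\langle\kappa\rangle_\chi$ with $\kappa\in\Delta$ are pairwise disjoint and closed under taking faces. Their dimensions, their face relation, and the words that have length zero on them do not depend on $\chi$.

*Step 2: all the cones $C_\chi$ have the same dimension.* Among the admissible layouts with positive lengths, choose one whose least cutting is largest. Let $\kappa$ be its type and $t$ its number of towers. By Lemma 1 and Step 1, we may take this layout to be some $\ell\in C_\alpha$.

Let loop $L$ have $m_L$ tracks and $r_L$ segments. For $z\in Z$, let $z_{L,j}$ be the sum of the size vectors of its first $j$ segments. Consider the linear map
$$\Phi_\chi:Z\to V\times\prod_L\ \prod_{0<j<r_L}\mathbb R^{m_L}/\mathbb R\chi_L,\qquad z\mapsto\big(\pi z,\,(z_{L,j})\big).$$

We first show that $\Phi_\chi$ is injective for every $\chi$. Suppose $\Phi_\chi z=0$, and give each cut point the sum of the sizes that precede it in its word. This value is zero at junctions. The value zero is propagated by the bands of equations because $\pi z=0$. It is propagated by the bands of loops because a multiple of $\chi_L$ with a zero coordinate is zero. Every cut point is connected to a junction, so $z=0$.

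Next we show that $\Phi_\alpha$ is onto. Take $(v,\eta)$ such that all $v_L$ and $\eta_{L,j}$ lie in the span of $D_L$. Change the lengths to $\ell+\epsilon v$. Near the $j$-th cut of the course of $L$, translate the course by $\epsilon\eta_{L,j}$, and join the translated parts and the two ends by straight edges. For small $\epsilon$ this layout is admissible.

A chain of bands from a junction survives a small perturbation. So the new least cutting has a point near each old one, and by maximality it has no others. The type is still $\kappa$, and the $j$-th cut of each course lies on the translated part. The change in the sizes, divided by $\epsilon$, is a preimage of $(v,\eta)$.

It remains to realize arbitrary residues of $z_{L,1},\dots,z_{L,r_L}$ modulo the span of $D_L$. Equivalently, we must realize arbitrary residues of the size vectors of the segments. Root each tower at a class and assign sizes downwards. At a segment, only the coordinate of its parent class is already fixed. Adding a multiple of $\alpha_L$ to a representative of the desired residue matches that coordinate. Hence $\Phi_\alpha$ is onto.

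The dimensions of the source and the target do not depend on $\chi$, so *every* $\Phi_\chi$ is bijective. For $v\in V_\chi$, the preimage of $(v,0)$ lies in $Z_\chi$. Therefore $V_\chi=\pi Z_\chi$. So $C_\chi$ has dimension $t$, and its relative interior consists of its strictly positive vectors.

*Step 3: covering.* The cones of $\Delta$ partition $C_\alpha$. So each strictly positive one of dimension $t-1$ is a face of two of dimension $t$. By Step 1 the same holds in $C_{\mathbf 1}$. There the two cones are disjoint and, by Step 2, of full dimension. They therefore lie on opposite sides of their common face.

Let $U$ be the union of the cones of $\Delta$ in $C_{\mathbf 1}$, which is a closed set. Let $\Omega$ be the relative interior of $C_{\mathbf 1}$ minus the cones of dimension at most $t-2$. Then $\Omega$ is connected and dense, and $U\cap\Omega$ is nonempty, open and closed in $\Omega$. Hence $U=C_{\mathbf 1}$. ∎

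**Theorem 2 (Termination).** It is decidable whether a shape is bounded, and if it is, a bound is computable. Hence Algorithm $\mathcal C$ terminates on every one-pass set.

*Proof.* Compute $K$ from $\Sigma^1$ by Proposition 1. Suppose that $\Sigma$ is bounded. By Proposition 2, the orbits of $\Sigma^1$ have at most $K$ points.

Take an admissible layout of $\Sigma$. Giving each piece of its least cutting length 1 produces a layout of $\Sigma^1$. Orbits of cut points become orbits of integer points, and the pieces of a tower correspond to an orbit of midpoints. By Lemma 1(a), an orbit of the original layout meets a piece at most twice. So all its orbits have at most $2K$ points.

Thus $\Sigma$ is unbounded iff some admissible layout has $2K+1$ distinct points connected by a tree of bands. Such a tree uses finitely many points of each course. An admissible course through given points exists iff they can be arranged in a sequence from $0$ to $\ell_L$ with consecutive differences in $D_L^\circ\cup\{0\}$. The condition is therefore an existential sentence of linear real arithmetic, and it is decidable. ∎

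The last paragraph also shows that any finite tree of bands that can be realized at all can be realized with rational lengths, points and courses.

## 6 When the Transformation Fails

**Theorem 3 (Undecidability).** If a one-pass set $P$ has an unbounded shape, then satisfiability is undecidable for the Boolean decorations of $P$.

*Proof.* Let $F$ be a flat goal with an unbounded shape. Add a fold on every list term of its clauses. Give each predicate a finite-valued argument holding its address in the tree of $F$, and use constraints to disable all other trees. Every word of $F$ now has a *reader*, namely its fold or its loop. With further Boolean arguments, each reader can run any finite automaton on the cells it reads.

Each cell will have one component for each word of $F$. The *text* of a word $v$ is the sequence of the $v$-components of its cells. The texts can be chosen independently. To see this, define the height of a list position as the number of positions after it, and give a track position the height that it has in its equation. Equations identify only positions of equal height, so they never identify two positions of one word.

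For each equation $X=WY$ or $X=\overline WY$, add a bit to the cells. The reader of $W$ checks that it is 1, and the reader of $Y$ checks that it is 0. These checks are compatible, since the heights differ. The reader of $X$ then knows which part it is reading. Moreover, for each band some reader sees both of the texts that it relates: the reader of the included word, or the loop.

Let $T$ be a deterministic Turing machine that counts its steps, so that it never repeats a configuration. A *row* is a delimited configuration of $T$, written forwards or backwards. All its symbols carry the same two tags. The *in-tag* is a directed band entering the word, or *start*. The *out-tag* is a directed band leaving it, or *stop*. The readers check the following finite-state conditions.

1. Ignoring padding symbols, each text is a sequence of rows. A symbol tagged with a band lies in the part of the word covered by that band.
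2. For each directed band, consider the symbols that have it as out-tag and those that have it as in-tag, in the order in which its reader meets them. The two strings have delimiters in the same places, and each row of the second holds the successor of the corresponding row of the first. The reader rejects if one string gets more than one symbol ahead.
3. A fixed word $x_0$ contains a row with an initial configuration. Every row tagged *stop* holds a halting configuration.

If $F$ has a solution, following the out-tags from the initial row gives successive configurations of $T$. They are distinct and there are finitely many rows, so $T$ halts.

Conversely, orbits have bounded degree, so they contain arbitrarily long simple paths. Choose $x_0$ so that arbitrarily long ones start in it. Suppose that $T$ halts after $N$ steps and that rows of $N'$ symbols suffice. Take a rational admissible layout $\ell$ with a simple path of $N$ bands starting in $x_0$. Carry $N'$ points close to its first point along the path. This gives $N+1$ clusters in disjoint intervals.

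Let $\beta$ solve the length equations, and use the lengths $\beta+M\ell$, where $M$ is a large multiple of a suitable common denominator. Let each loop first make the steps counted by $\beta$, and then follow each edge of its course by repeating a fixed sequence of directions. The resulting alignments differ from the bands magnified by $M$ by at most a constant independent of $M$.

Write the successive configurations on the clusters, using position $\lfloor Ms\rfloor$ for the point $s$, and pad everywhere else. Corresponding symbols are read within a bounded number of steps of each other. Distinct pairs of corresponding symbols move arbitrarily far apart as $M$ grows. So conditions 1–3 hold for large $M$.

The decoration is therefore satisfiable iff $T$ does not halt. ∎

**Corollary 1 (Dichotomy).** For a one-pass set $P$ the following are equivalent, and it is decidable whether they hold.

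1. All shapes of $P$ are bounded.
2. Algorithm $\mathcal C$ removes the lists from every decoration of $P$.
3. Satisfiability is decidable for the Boolean decorations of $P$.
4. The satisfiable Boolean decorations of $P$ are recursively enumerable.

*Proof.* A fold imposes no condition on the old lengths. In a shape it only adds words, each tied by a single equation to at most one earlier word. This multiplies orbit sizes by at most a constant, so (1) implies (2). Satisfiability of list-free Boolean clauses is decidable, so (2) implies (3), which implies (4). Unsatisfiability is recursively enumerable, so (4) implies (1) by Theorem 3. Decidability is Theorem 2. ∎

Condition (4) holds whenever some sound proof system with checkable proofs establishes all the satisfiable Boolean decorations. So if $\mathcal C$ fails, no such system exists, whatever induction rules or lemmas it uses.

## 7 Related Work and Conclusions

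We have given a decidable, exact structural criterion for removing lists from one-pass clauses with arbitrary goals. The closest earlier result is the termination theorem of De Angelis et al. (2018), which descends from deforestation (Wadler 1990) and from the elimination of unnecessary variables (Proietti and Pettorossi 1995). That theorem gives a sufficient condition. The two classes of programs are incomparable: theirs admits trees and mutual recursion, while ours admits accumulators and sharing cycles.

Our *Fuse* procedure is the classical composition of multitape automata (Elgot and Mezei 1965), and it plays the role that $\mathcal E$ plays on acyclic goals. Barceló, Figueira and Libkin (2013) also use acyclicity to handle conjunctions of rational relations.

Bounds on the width of executions have been used to obtain decidability (Madhusudan and Parlato 2011). Faella and Parlato (2025) encode heap programs as CHCs when nodes are visited boundedly often, and they find the bound by increasing parameters. Theorem 2 decides whether our bound exists. The simulation in Theorem 3 follows the familiar route from large grids to undecidability (Seese 1991).

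Rigid shapes are close to the generalized equations of Makanin (1977) and to the systems of isometries of Gaboriau, Levitt and Paulin (1994). Their cuttings correspond to word unifiers, which Jaffar (1990) showed how to enumerate. In the Appendix, Lemma 3 adapts the linear systems used to bound exponents of periodicity (Kościelski and Pacholski 1996), and Lemma 4 adapts recompression (Jeż 2016). Those techniques concern words that advance at equal speeds. Proposition 2 makes them applicable to filter, partition and merge.

The criterion ignores the constraints, so a particular input on which $\mathcal C$ fails may still be easy for another method. The computed bounds are very large, and we have not implemented the algorithm. We leave open whether the dichotomy remains decidable when a step may move a list by several cells.

## Appendix

We prove Proposition 1. Give each word $x$ a twin $\bar x$ of the same length. Write every equation as $x=yz$, padding if necessary with a word $o$ subject to $o=oo$, and add its *mirror* $\bar x=\bar z\bar y$. Discard the words that occur in no equation. Let $n$ be the number of equations, and let $\mathcal N$ be the set of length assignments in $\mathbb N$.

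For $\ell\in\mathcal N$, the graph $G(\ell)$ has the positions $(x,i)$, with $0\le i<\ell(x)$, as vertices. Each equation $x=yz$ joins $(y,i)$ to $(x,i)$, and $(z,i)$ to $(x,\ell(y)+i)$. For an original word $x$, read $(x,i)$ as its point $i+\frac13$ and $(\bar x,i)$ as its point $\ell(x)-i-\frac13$. The components of $G(\ell)$ are then orbits.

Let $h_\ell(x)$ be the string that lists the components of the positions of $x$. These strings satisfy the equations. Say that $\ell$ is *$p$-free* if none of them has a factor $u^p$ with $u$ nonempty.

Say that $\ell$ is *$M$-generic* if every integer linear form that vanishes at $\ell$, and has coefficients of absolute value at most $M$, vanishes on all of $\mathcal N$.

**Lemma 2.** If some orbit has at least $K$ points, then for every $M$ there is an $M$-generic $\ell$ such that $G(\ell)$ has a component with at least $K$ vertices.

*Proof.* After scaling a rational realization, we have $\ell_0\in\mathcal N$ and $K$ integer points connected by a tree of bands. Finitely many of the relevant forms are nonzero on $\mathcal N$. Since $\mathcal N$ is closed under addition, some $\ell_1\in\mathcal N$ is a zero of none of them.

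For large $N$, the vector $N\ell_0+\ell_1$ is $M$-generic. Its bands differ from those of $N\ell_0$ by shifts independent of $N$. If $s$ is the root of the tree, we can therefore follow the tree from $Ns+\frac13$, and we obtain $K$ distinct points. ∎

**Lemma 3.** One can compute $p$ from $n$ such that, if the shape is bounded and $M$ is large enough, every $M$-generic $\ell$ is $p$-free.

*Proof.* Let $K$ bound the orbits and let $M\ge2K^2(K+1)$. Suppose that $u^p$ occurs in $h_\ell$. We may assume that $u$ is primitive. Put $q=|u|$.

*Runs and links.* In this proof, a *run* is a maximal interval of a word that has period $q$ and at least $2q$ positions. Two runs of a word overlap in fewer than $q$ positions. So they are linearly ordered, and a position lies in at most two of them.

For an equation $x=yz$, the part of a run $R$ of $x$ that lies in $y$, or in $z$, is either shorter than $2q$ or is a run $R'$ of that word. In the second case we have a *link* $R'\to R$. A $y$-link embeds $R'$ as a prefix of $R$, and a $z$-link embeds it as a suffix. Every run of $y$ or $z$ has exactly one such link.

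A link is *tight* if it is onto. Each equation splits at most two runs, so at most $4n$ links are not tight. A *family* is a maximal set of runs connected by tight links.

Let $R_0$ be the run containing $u^p$, and let $\mathcal R$ be its component under all links. Each run of $\mathcal R$ is a factor of $uuu\cdots$, and the first letter of $u$ has at most $K$ occurrences. Hence $\mathcal R$ has at most $K$ runs, each shorter than $(K+1)q$.

Choose a spanning tree of $\mathcal R$ that contains a spanning tree of each family. Give consecutive integer coordinates to the positions of each run, so that $u^p$ starts at $0$ and the tree links preserve coordinates. All tight links then preserve coordinates. Since $u$ is primitive, each remaining link $e$ shifts them by a multiple $k_eq$ of $q$. Let $\gamma_e$ be the cycle that $e$ closes in the tree. Let $E$ be the set of first and last coordinates of the runs of $\mathcal R$, so that $|E|\le8n+2$.

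Call a position *deep* in a run if it is more than $2q$ from both ends. A deep position lies in no other run, and every edge of $G(\ell)$ at it follows a link at its run.

*Weightings.* A rational function $w$ on all runs is *additive* if, for every equation $x=yz$ and every run $R$ of $x$, the value $w(R)$ is the sum of the $w(R')$ over the links $R'\to R$ of that equation. It is a *weighting* if it also agrees on mirror runs. For a weighting, let $\ell_w(x)$ be the total weight of the runs of $x$. Then $\ell_w$ satisfies the length equations and vanishes wherever $\ell$ does, so it lies in the span of $\mathcal N$.

Let $b(R)$ be the total weight of the runs before $R$ in its word. Additivity gives
$$b(R)=b(R')\ \text{ for a $y$-link},\qquad b(R)+w(R)=\ell_w(y)+b(R')+w(R')\ \text{ for a $z$-link}.\tag{1}$$

Define two signed sums over the $z$-links of $\gamma_e$. The form $H_e(\ell)$ sums the lengths $\ell(y)$, and the form $J_e(w)$ sums the differences $w(R)-w(R')$. Computing the translation around $\gamma_e$ relative to the words, and then relative to the runs, gives
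$$H_e(\ell)=k_eq,\qquad J_e(r)=k_e,\quad\text{where }r(R)=|R|/q.$$
Summing (1) around $\gamma_e$ gives $H_e(\ell_w)=J_e(w)$.

We have $|k_e|\le K(K+1)$. So the form $k_eH_f-k_fH_e$ has coefficients of absolute value at most $M$, and it vanishes at $\ell$. By genericity,
$$k_eJ_f(w)=k_fJ_e(w)\quad\text{for every weighting }w.\tag{2}$$

*The shifts are small.* At most $6n$ families contain a split run or the source of a link that is not tight. The weightings supported on these families form the kernel of an integer matrix $A$, with one row for each splitting of a run and one for each mirror condition. The forms $J_e$ involve only these families. The dimensions and entries of $A$ and $J=(J_e)$ are bounded in terms of $n$. Every entry of $Ar$ has absolute value at most 4, since only parts shorter than $2q$ are left out.

If $J$ vanishes on $\ker A$, each $J_e$ is a combination of the rows of $A$ with bounded coefficients. Then $k_e=J_e(r)$ is bounded. Otherwise, Cramer's rule gives a bounded integer vector $w\in\ker A$ with $Jw\ne0$, and by (2) the vector $k=(k_e)$ is proportional to $Jw$. In both cases $k=gk'$, where $g$ is a positive integer and $k'$ is an integer vector bounded computably in terms of $n$. If $k=0$, take $g=1$.

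Suppose that both $g$ and $p-1$ exceed $5|E|$. Then for some $j$ with $0\le j\le p-2$, the coordinate $jq$ is more than $2q$ from $E+gq\mathbb Z$. By induction along edges, every position connected to position $jq$ of $R_0$ is deep in a run of $\mathcal R$, at a coordinate congruent to $jq$ modulo $gq$. But position $(j+1)q$ of $R_0$ carries the same letter, so it is connected to it. This is a contradiction.

So for large $p$ we have $g\le5|E|$, and all $|k_e|$ are at most some computable $c=c(n)\ge1$.

*A cycle with nonzero shift.* Put $\delta=((8n+1)c+3)q$, and call a coordinate *clear* if it is more than $\delta$ from $E$. For a clear $s$, let $w_s$ be the indicator function of the runs of $\mathcal R$ that contain $s$. A run containing a coordinate within $\delta$ of $s$ contains all such coordinates, and links shift by at most $cq$. So, for each equation, a run containing $s$ has exactly one linked part containing $s$, and any other run has none. Thus $w_s$ is additive.

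If $p$ exceeds a computable bound, some multiple $s$ of $q$ in $[0,(p-2)q]$ is more than $2\delta$ from $E$. Consider the component of $R_0$ among the runs containing $s$, and suppose that all its cycles have total shift zero. Transporting position $s$ of $R_0$ then gives one position in each of its runs, at a coordinate within $4ncq$ of $s$. These positions are deep, and they form a set closed under edges. The set omits position $s+q$ of $R_0$, which carries the same letter. This is impossible, so some simple cycle $\gamma$ of runs containing $s$ has nonzero total shift.

*Stretching.* Let $\bar w_s$ be the mirror of $w_s$. Then $w=w_s+\bar w_s$ is a weighting.

If $\mathcal R$ is not its own mirror, $\bar w_s$ vanishes on $\mathcal R$. Otherwise, the mirror map acts on the coordinates of each run $R$ as $\xi\mapsto m_R-\xi$. The number $m_R$ is constant on families and changes by at most $2cq$ along a link, so it is within $8ncq$ of $m_{R_0}$. Hence $s'=m_{R_0}-s$ is clear, and $\bar w_s=w_{s'}$.

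For $N\in\mathbb N$, consider the lengths $\ell+N\ell_w\in\mathcal N$. Move the start of each run $R$ forward by $Nb(R)$, and increase its length by $Nw(R)$. By (1), the edges of the new graph still realize each link as a prefix or suffix embedding.

In coordinates, this inserts $N$ new coordinates at $s$, and another $N$ at $s'$ if $s'$ is defined. Since $s$ and $s'$ are clear, every link keeps its shift. All runs of $\gamma$ now contain a common interval of $N$ coordinates. Starting in its middle, we can go round $\gamma$ a number of times that grows with $N$, reaching a new position each time. This contradicts boundedness. ∎

The next lemma uses the following fact: it is decidable whether a finite automaton with weights in $\mathbb N$ takes only finitely many values (Mandel and Simon 1977).

**Lemma 4.** Given $p$, one can compute $K'$ such that, if the shape is bounded, every component of $G(\ell)$ has at most $K'$ edges whenever $\ell$ is $p$-free.

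*Proof.* A *frame* is obtained from the equations by deleting some words everywhere and inserting *slots* $\bullet$ of length one, both in a mirror-symmetric way. A *filling* gives lengths to the remaining words, equal on twins, that balance the equations. Its graph has the positions of the words and the slots as vertices, and it joins the $j$-th items of the two sides of each equation. The original system is a frame, and its graphs are the $G(\ell)$.

Put $\mu=2p+1$ and $S=15n+18n(\mu+1)$. A *move* consists of two operations, both mirror-symmetric.

1. *Inflation* chooses for each component a number $m$ with $1\le m\le\mu$, and replaces each of its vertices by $m$ consecutive ones. The component becomes $m$ copies of itself.
2. *Absorption* undoes a substitution that sends each word $x$ to $\bullet^ax\bullet^b$ or to $\bullet^a$. It identifies corresponding absorbed slots in the different occurrences of $x$, and it keeps all edges.

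*Claim.* Every $p$-free filling of the original system is reached by moves from a frame without words, with at most $S$ slots before and after each move.

We construct the moves in reverse. We maintain a labelling by letters that is constant on components, on which the mirror acts by an involution, and under which no side contains a $p$-th power. Initially it is $h_\ell$.

The *kind* of the gap between adjacent letters $a,b$ is $\{ab,\bar b\bar a\}$. Given a linear order on kinds, call a gap *weak* if it has two neighbouring gaps and its kind is at most both of theirs. The other gaps divide each side into *chunks*, in the same way on both sides of an equation.

All gaps inside a chunk have the same kind. So all its letters but the last lie in a set $\{a,\bar b\}$, and each of them determines the next. Without its first and last letters, the chunk has period 2. It therefore has at most $\mu$ letters.

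Whether a gap is weak depends only on the two letters on each side of it. Within a word, consider the gaps that have these four letters inside the word. Let the *core* be the part between the first and the last such gap that is not weak. The core is empty if there are fewer than two. Turn the rest of each word into slots, and delete the words whose core is empty. This undoes an absorption, and it adds at most $2(\mu+1)$ slots per occurrence.

Every chunk now lies in a core or consists of slots. Contract it to one vertex, labelled by the string it spells. This undoes an inflation and preserves the properties of the labelling. Every word is shortened or deleted, so the process ends.

Suppose that there were $s\le S$ slots. They form at most $5n$ groups, so at least $s-15n$ gaps between slots have two neighbours. Under a uniformly random order on kinds, each of these is weak with probability at least $1/3$. So for some order the new number of slots is at most
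$$s+6n(\mu+1)-(s-15n)/3\le S.$$
This proves the Claim.

The *state* of a filled frame consists of the frame and the partition of its slots into components. There are finitely many states with at most $S$ slots. A move is specified by its absorption and by the multiplicities of the components that contain slots. These data determine the next state. The move can be applied to every filling with the given state, using multiplicity 1 on the other components. Keep only the states from which the original system can be reached.

After a move, a component is either a copy of an old component without slots, or is assembled from copies of old components with slots. Every component that contains a slot is of the second sort. The number of edges of such a component is a linear combination over $\mathbb N$ of the old edge counts, with coefficients determined by the state and the move.

Call *values* the edge counts of the components of frames without words, and those of the components of the second sort along sequences of moves from such frames. They are the outputs of a finite automaton with weights in $\mathbb N$, which reads a sequence of moves and then selects a component.

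No move decreases the largest edge count, and the graphs $G(\ell)$ have bounded degree. So if there are infinitely many values, the shape is unbounded and we may return any $K'$. Otherwise, finitely many pairs of a state and a vector of edge counts are reachable. We enumerate them and return the largest value. By the Claim, the edge count of every component of a $p$-free $G(\ell)$ is a value. ∎

*Proof of Proposition 1.* Take $p$ from Lemma 3 and $K'$ from Lemma 4, and put $K=K'+1$. If the shape is bounded, Lemmas 2 and 3 show that its largest orbit size is attained by a component of $G(\ell)$ for some $p$-free $\ell$. That component has at most $K'$ edges, and hence at most $K$ vertices. ∎
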